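# Approximating Many Disjoint-Support Factors: A Square-Root Law under Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjoint-support basis describes the $p$ columns of a matrix by $k$ factors, only one of which is active in each column. Jha proposed these bases for estimating seasonality and asked how well the best one can be approximated in polynomial time. His algorithm loses a factor $k$, while his lower bound excludes only factors very close to one. We study this question when $k$ is part of the input. Let $r$ be the rank and $d=\min(r,\lceil p/k\rceil)$. A greedy algorithm loses a factor $O(\sqrt d)$. Our main result is that, assuming the planted clique conjecture, the exponent $1/2$ is optimal for finding a basis when $k$ and $r$ grow as powers of $p$ and $k\ge d$. The last condition is sharp: we also achieve $O(k^{1/6}d^{1/3}\log p)$, which beats the square root once $k$ is polynomially smaller than $d$. Under the same conjecture, even the optimal value cannot be estimated within $k^{1/2-\varepsilon}$ on general instances.

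## 1 Introduction

A factor model writes a matrix $Y$ of $n$ time-series over $p$ seasons as $WH$, where the $k$ rows of $H$ are seasonal curves. If these curves have disjoint supports, they remain orthogonal on every window of time. This is why Jha [1] uses such a *Disjoint Support (DS) basis* to forecast items with little history. Computing it amounts to clustering the columns of $Y$ around $k$ lines through the origin.

Jha solves the problem exactly when $k$ and the rank are constants. For general matrices he recovers a $1/k$ fraction of the optimal explained variance, shows that exceeding $1-1/p$ is NP-hard, and leaves the true approximability open. We let $k$ grow with the input, as it may when the seasons are days or hours.

We say that an algorithm has *ratio* $\alpha$ if it finds a basis with at least $1/\alpha$ of the optimal value. Let $r$ be the rank of $Y$ and put
$$d=\min(r,\lceil p/k\rceil).$$
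We prove the following.

- Ratio $O(\sqrt d)$ is achievable in polynomial time (Theorem 1), and so is $O(k^{1/6}d^{1/3}\log p)$ (Theorem 2).
- Assume the planted clique conjecture, and let $k$ and $r$ grow as fixed powers of $p$. Then ratio $\min(k,d)^{1/2-\varepsilon}$ is not achievable in polynomial time (Theorem 3).
- Under the same conjecture, the optimal value cannot be estimated within $k^{1/2-\varepsilon}$ on general instances (Theorem 4).

Under the assumptions of Theorem 3, this determines the optimal exponent whenever $k\ge\min(r,\sqrt p)$, and shows that the square-root law holds in no larger range of exponents. The range includes $r=k$, the problem that remains after projecting on $k$ principal components. There the answer is $k^{1/2}$. It also includes $k=\sqrt p$ with unrestricted rank, where the answer is $p^{1/4}$.

The lower bound has to overcome two obstacles. First, a clique that is hard to detect explains less variance than a single column of the adjacency matrix. We therefore take entrywise products of pairs of columns. This squares the size of the hidden cluster and leaves the dimension unchanged. Second, a *DS*-basis has no sparsity constraint, so an algorithm can afford to overlook any one cluster. We therefore plant many clusters of our own, distributed exactly like the unknown one. We then run the algorithm repeatedly, deleting the clusters that it exposes, until it reaches the unknown one.

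Our bounds do not match when $k$ is polynomially smaller than $d$, and we prove nothing new for constant $k$. The tight lower bound concerns finding a basis, and we do not claim that Theorem 4 is tight.

Section 2 reviews earlier work and states the problem. Section 3 gives the algorithms, and Sect. 4 proves the lower bounds.

## 2 Background and Related Work

**Related Work** Asteris et al. [2] and Del Pia [3] compute sparse components with disjoint supports, in time exponential in the rank and the number of components. For one component of sparsity $s$, Chan, Papailiopoulos and Rubinstein [4] achieve ratio $\min(\sqrt s,p^{1/3})$, and they exclude constant ratios under the small-set expansion hypothesis. Lemma 1 is a variant of their $\sqrt s$ bound. Hopkins and Tiegel [5] approximate the $2\to q$ norm using a short list of directions, which includes contractions of the fourth moment tensor. Section 3.2 follows that approach. Its Lemma 2 is the usual tensorization argument for hypercontractive inequalities.

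Berthet and Rigollet [6] reduced planted clique to detecting a sparse component. As observed in [4], that reduction leaves almost no gap in explained variance. Brennan and Bresler [7] introduce an unbalanced bipartite clique conjecture as a separate assumption. Our instances have such an unbalanced shape, but we need only the ordinary conjecture. Our conversion of edges into additive noise is a discrete form of the rejection kernels of [8].

Models with many planted structures are studied in [9,10], mainly through low-degree polynomials. The idea of hiding one planted object among others appears in the work on planted coloring [9]. Lemma 4 is a one-sided restricted isometry bound of a known type [11,12]. We prove it by Maurey's empirical method to keep the paper self-contained.

**Notation** The columns of $Y$ are $y_1,\dots,y_p$, and $[p]=\{1,\dots,p\}$. For $S\subseteq[p]$, let $\Sigma_S=\sum_{i\in S}y_iy_i^T$ and let $\lambda(S)$ be its largest eigenvalue. The function $\lambda$ is subadditive. We write $\circ$ for the entrywise product. Logarithms are natural, and "with high probability" means with probability $1-o(1)$. As in [1], an eigendecomposition counts as a polynomial-time step.

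**Planted Clique** We use the following standard assumption [6,7].

> For every fixed $\gamma\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^{1/2-\gamma}\rceil$ random vertices, with both error probabilities tending to zero.

**Problem Statement** A *DS*-basis of size $k\le p$ is a $k\times p$ matrix $H$ whose rows are unit vectors with disjoint supports. Its value is $\mathrm{val}(H)=\|YH^T\|_F^2$, and $\mathrm{opt}$ is the largest value. For a set $U$ of unit vectors, let
$$F(U)=\sum_{i=1}^p\max_{u\in U}\langle u,y_i\rangle^2 .$$
Then
$$\mathrm{opt}=\max_{S_1\sqcup\dots\sqcup S_k=[p]}\ \sum_j\lambda(S_j)=\max_{|U|\le k}F(U). \tag{1}$$
A set $U$ with $|U|\le k$ gives a basis of value at least $F(U)$. Assign each column to its best $u$, split parts until there are $k$ nonempty ones, and take the top right singular vector of each part.

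Replacing $Y$ by $[Y,-Y]$ doubles $F$, so requiring centered rows makes no essential difference. A randomized algorithm must achieve its ratio with probability at least $2/3$.

## 3 Approximating *DS*-Basis

Both algorithms use one observation. A partition of a set $C$ into $k$ parts can be refined into at most $2k$ pieces of size at most $\lceil |C|/k\rceil$. By subadditivity, refining does not decrease the sum of the values $\lambda$.

### 3.1 *DS*-Basis for Many Factors

```
Input: Y, number of factors k
L <- the normalized nonzero columns of Y, together with
     an orthonormal basis of their span
U <- empty set
repeat k times
    add to U the vector of L that increases F(U) the most
return the DS-basis given by U
```
Algorithm 1: Greedy selection from a fixed list

**Theorem 1 (A *DS*-basis can be approximated to ratio $O(\sqrt d)$).** *Algorithm 1 runs in polynomial time and has ratio $4\sqrt d$.*

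**Lemma 1.** *For every nonempty $S$, some $u\in L$ satisfies $u^T\Sigma_Su\ge\lambda(S)/\sqrt{\min(r,|S|)}$.*

*Proof.* Let $\beta=\max_{u\in L}u^T\Sigma_Su$. The basis gives $\operatorname{tr}\Sigma_S\le r\beta$. The columns give $\|y_i\|^2\le\beta$ for $i\in S$, so $\operatorname{tr}\Sigma_S\le|S|\beta$. Hence
$$\lambda(S)^2\le\operatorname{tr}\Sigma_S^2=\sum_{i\in S}y_i^T\Sigma_Sy_i\le\beta\operatorname{tr}\Sigma_S\le\beta^2\min(r,|S|).\qquad\square$$

*Proof of Theorem 1.* Refine an optimal partition as above. Its best $k$ pieces have total value at least $\mathrm{opt}/2$. By Lemma 1, some set $U\subseteq L$ of size at most $k$ has $F(U)\ge\mathrm{opt}/(2\sqrt d)$. Since $F$ is monotone and submodular, greedy selection attains a $1-1/e$ fraction of this [13]. $\square$

### 3.2 *DS*-Basis for Fewer Factors

**Theorem 2 (The square root can be beaten with fewer factors).** *There is a polynomial-time algorithm with ratio $O(k^{1/6}d^{1/3}\log p)$.*

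We enlarge the list of candidate directions. View a tensor $Z$ of order $t$ as a multilinear form on $\mathbb R^n$, with Frobenius norm $\|Z\|$. Its *fibers* are the vectors
$$Z(y_{i_1},\dots,y_{i_{j-1}},\ \cdot\ ,e_{l_{j+1}},\dots,e_{l_t}),\qquad j\in[t],$$
where the $e_l$ are coordinate vectors. For constant $t$ there are polynomially many fibers.

**Lemma 2.** *Let $w$ be a top unit eigenvector of $\Sigma_S$. If every fiber $f$ of $Z$ satisfies $f^T\Sigma_Sf\le\|f\|^2$, then $\lambda(S)^t\,Z(w,\dots,w)^2\le\|Z\|^2$.*

*Proof.* Put $a_j=\langle Z,(\Sigma_S^{\otimes j}\otimes I^{\otimes(t-j)})Z\rangle$. Consider the fibers with free position $j$ and $i_1,\dots,i_{j-1}\in S$. Summing $f^T\Sigma_Sf$ over them gives $a_j$, and summing $\|f\|^2$ gives $a_{j-1}$. Thus $a_t\le a_0=\|Z\|^2$. Finally, $\Sigma_S\succeq\lambda(S)ww^T$. $\square$

**Lemma 3.** *Let $C\subseteq[p]$ have at most $ks$ elements. Put $D=\min(r,s)$ and*
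$$V(u)=\max_{S\subseteq C,\ |S|\le s}u^T\Sigma_Su .$$
*In polynomial time one can maximize $V$ over unit vectors to within a factor $3k^{1/6}D^{1/3}$.*

*Proof.* We may assume that $|C|>s$ and that some column in $C$ is nonzero. Let $S_0$ consist of the $s$ longest columns in $C$, and let $C'=C\setminus S_0$. Define a positive semidefinite operator on matrices by
$$T(X)=\sum_{i\in C'}(y_i^TXy_i)\,y_iy_i^T .$$
For each way of cutting its spectrum at a threshold, write $T=T_++T_-$, where $T_+$ has the eigenvalues above the threshold. View $T_+$ as a tensor of order 4, and define a tensor of order 8 by
$$Z(X_1,\dots,X_4)=\operatorname{tr}\big(T_-(X_1)\cdots T_-(X_4)\big).$$
The candidates are the list $L$, top eigenvectors of $\Sigma_{S_0}$ and $\Sigma_C$, and the normalized nonzero fibers of all these tensors. We return the best candidate. For the analysis, scale $Y$ so that its value is 1.

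If $k>D$, Lemma 1 gives $\max V\le\sqrt D\le k^{1/6}D^{1/3}$. The top eigenvector of $\Sigma_C$ gives $\max V\le\lambda(C)\le k$, which suffices if $D>k^3$. So assume $k\le D\le k^3$.

Since $\lambda(S_0)\le1$, we have $\operatorname{tr}\Sigma_{S_0}\le D$. Therefore $\|y_i\|^2\le\omega:=D/s$ for all $i\in C'$. Let $S\subseteq C'$ maximize $\lambda:=\lambda(S)$ subject to $|S|\le s$, and let $w$ be a top unit eigenvector of $\Sigma_S$. Then $\max V\le1+\lambda$, so it is enough to show $\lambda\le2k^{1/6}D^{1/3}$.

The nonzero eigenvalues of $T$ are those of the matrix $A_{ij}=\langle y_i,y_j\rangle^2$, indexed by $C'$. Any $s$ entries in row $i$ sum to at most $\|y_i\|^2\le\omega$, because the columns are candidates. So the entries exceeding $\omega/s$ form a symmetric matrix with row sums at most $\omega$, and hence with operator norm at most $\omega$. The remaining entries have Frobenius norm at most $k\omega$.

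Take the threshold $2\omega$. By Weyl's inequality, each eigenvalue of $A$ above $2\omega$ is at most twice the corresponding eigenvalue of the matrix of remaining entries. Also $\operatorname{tr}A\le ks\omega^2=kD\omega$. Consequently
$$\|T_+\|\le2k\omega,\qquad \operatorname{tr}A^4\le(2k\omega)^4+(2\omega)^3kD\omega\le24k^4\omega^4 .$$

Let $X=ww^T$. Cauchy–Schwarz gives $\langle X,T(X)\rangle\ge\lambda^2/s$, so one of $T_+$ and $T_-$ contributes at least $\lambda^2/(2s)$.

If $T_+$ does, Lemma 2 gives $\lambda^4/(2s)\le2k\omega$. Thus $\lambda\le(4kD)^{1/4}\le2k^{1/6}D^{1/3}$.

If $T_-$ does, the symmetric matrix $T_-(X)$ has an eigenvalue of at least $\lambda^2/(2s)$. Hence $Z(w,\dots,w)\ge(\lambda^2/2s)^4$. Let $\Theta$ be the tensor $\operatorname{tr}(X_1X_2X_3X_4)$, so that $Z=T_-^{\otimes4}\Theta$. Since $T_-^2\preceq2\omega T$,
$$\|Z\|^2\le(2\omega)^4\langle\Theta,T^{\otimes4}\Theta\rangle=(2\omega)^4\operatorname{tr}A^4\le384\,k^4\omega^8 .$$
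Lemma 2 now gives $\lambda^{24}\le384\cdot2^8k^4D^8$, and again $\lambda\le2k^{1/6}D^{1/3}$. $\square$

*Proof of Theorem 2.* Assume $Y\ne0$. Start with $U$ containing a top eigenvector of $YY^T$. This is optimal for $k=1$. Otherwise perform $k-1$ rounds as follows.

Write $F=F(U)$ and $c_i=\max_{u\in U}\langle u,y_i\rangle^2$. Put column $i$ in the class $C_\ell$ with the least $\ell\ge0$ such that $c_i\le\gamma_\ell:=2^\ell F/p$. There are $O(\log p)$ nonempty classes, and $\sum_\ell\gamma_\ell|C_\ell|\le3F$. Apply Lemma 3 to each nonempty class with $s_\ell=\lceil|C_\ell|/k\rceil$. Add the resulting vector that increases $F$ the most, and call this increase $g$.

The vector found for $C_\ell$ has $V\le g+s_\ell\gamma_\ell$. With $\alpha=3k^{1/6}d^{1/3}$, every $S\subseteq C_\ell$ of size at most $s_\ell$ therefore satisfies $\lambda(S)\le\alpha(g+s_\ell\gamma_\ell)$. Restrict an optimal partition to $C_\ell$ and refine it into $n_\ell\le\min(2k,|C_\ell|)$ such sets. Then $n_\ell s_\ell\le4|C_\ell|$, and so
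$$\mathrm{opt}\le\alpha\sum_\ell n_\ell(g+s_\ell\gamma_\ell)\le\alpha\big(O(kg\log p)+12F\big).$$
In some round, $g$ is at most $1/(k-1)$ times the final value. Applying the inequality in that round proves the theorem. $\square$

## 4 Hardness of Approximating *DS*-Basis

Fix rationals $\kappa\in(0,1)$ and $\rho\in(0,1]$. Let $\mathcal I(\kappa,\rho)$ be the class of integer instances with $k=\lceil p^\kappa\rceil$ and rank at most $p^\rho$. Put $\delta=\min(\rho,1-\kappa)$, so that $d=O(p^\delta)$ on this class.

**Theorem 3 (The square root is optimal for many factors, under planted clique).** *Assume the planted clique conjecture. For every $\varepsilon>0$, no randomized polynomial-time algorithm finds a DS-basis with ratio $p^{\min(\kappa,\delta)/2-\varepsilon}$ on $\mathcal I(\kappa,\rho)$.*

Combining this with Theorems 1 and 2 and the ratio $k$ of [1] gives the following.

**Corollary 1.** *Let $e$ be the infimum of the exponents $c$ for which ratio $O(p^c)$ is achievable on $\mathcal I(\kappa,\rho)$ in randomized polynomial time. Under the planted clique conjecture,*
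$$e=\frac\delta2\quad\text{if }\kappa\ge\delta,\qquad\qquad \frac\kappa2\le e\le\min\Big(\kappa,\frac\kappa6+\frac\delta3\Big)<\frac\delta2\quad\text{if }\kappa<\delta .$$

The proof of Theorem 3 occupies Sects. 4.1–4.3.

### 4.1 Matrices with Independent Rows

The columns of our instances are strongly dependent. We control them through the rows.

**Lemma 4.** *Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in[-b,b]^p$, where $p\ge m$. With high probability as $m\to\infty$, uniformly in the law of $X$, all $x\in\mathbb R^p$ satisfy*
$$\sum_{t=1}^m\langle X_t,x\rangle^2\le96\,m\,\mathbb E\langle X,x\rangle^2+O(b^2\log^3p)\,\|x\|_1^2 .$$

*Proof.* Scale so that $b=\|x\|_1=1$. For each power of two $\eta\in[m^{-1/2},1]$, put $M=\lceil8\eta^{-2}\log p\rceil$. Let $\mathcal N_\eta$ be the set of averages of $M$ signed coordinate vectors. It has at most $(2p)^M$ elements.

A binomial variable with mean $\nu$ exceeds $2\nu+h$ with probability at most $e^{-h}$. By a union bound, with high probability all $\eta$ and all $x'\in\mathcal N_\eta$ satisfy
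$$\#\{t:|\langle X_t,x'\rangle|>2\eta\}\le2m\Pr\big[|\langle X,x'\rangle|>2\eta\big]+2M\log(2p). \tag{2}$$

Fix such a sample, and any $x$. Let $x'$ be the average of $M$ independent vectors, each equal to $\operatorname{sign}(x_i)e_i$ with probability $|x_i|$. For any $a\in[-1,1]^p$, Hoeffding's inequality gives $\Pr[|\langle a,x-x'\rangle|>\eta]\le2p^{-4}$. By a union bound and Markov's inequality, some $x'\in\mathcal N_\eta$ satisfies both
$$|\langle X_t,x-x'\rangle|\le\eta\ \text{ for all }t,\qquad \Pr_X\big[|\langle X,x-x'\rangle|>\eta\big]\le1/m .$$
Then (2) yields
$$\#\{t:|\langle X_t,x\rangle|>3\eta\}\le2m\Pr\big[|\langle X,x\rangle|>\eta\big]+O(\eta^{-2}\log^2p).$$
Every $v\in[0,1]$ satisfies $v^2\le36/m+36\sum_\eta\eta^2\mathbf 1[v>3\eta]$ and $\sum_\eta\eta^2\mathbf 1[v>\eta]\le\frac43v^2$. Multiply the last display by $36\eta^2$ and sum over the $O(\log m)$ values of $\eta$. $\square$

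### 4.2 A Matrix with Many Planted Factors

Let $m\to\infty$, let $1\le B\le m^{O(1)}$ be an integer, and suppose
$$m^{1/3}\le K\le\sqrt m/\log^2m,\qquad q=K/m,\qquad Bm\le k\le2Bm. \tag{3}$$

A *plant* is drawn in two steps. First choose three independent sets $R,I,J\subseteq[m]$, each containing every element independently with probability $q$. Then choose four vectors in $\{0,\pm1\}^m$ with independent uniform signs: $u$ and $v$ with support $R$, $f$ with support $I$, and $g$ with support $J$. We call $I\times J$ the *rectangle* of the plant, and put $z=f\otimes g$.

Call $\Gamma$ *geometric* if $\Pr[\Gamma=x]=2^{-x-1}$ for $x=0,1,\dots$. Let $E,E'$ be $m\times m$ matrices with independent entries, each the difference of two independent geometric variables. These entries are symmetric and have variance 4. Let $G$ be a uniform matrix in $\{\pm1\}^{m\times B}$, with columns $G_l$.

Draw $m$ independent plants, indexed by $a\in[m]$, and define
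$$P=E+\sum_au_af_a^T,\qquad Q=E'+\sum_av_ag_a^T,\qquad Y_{t,(i,j,l)}=P_{ti}Q_{tj}G_{tl}. \tag{4}$$
The matrix $Y$ has $m$ rows and $Bm^2$ columns. For $\mathcal F\subseteq[m]$, let $Y_{\mathcal F}$ be $Y$ with column $(i,j,l)$ set to zero whenever $(i,j)$ lies in the rectangle of some plant in $\mathcal F$.

The following events hold with high probability.

- **(a)** All sets $R_a,I_a,J_a$ have size between $K/2$ and $2K$. Every element lies in at most $2K$ of the $I_a$ and at most $2K$ of the $J_a$. This follows from Chernoff's bound.
- **(b)** Every pair lies in at most $\log m$ of the sets $R_a\times I_a$, and likewise for $R_a\times J_a$ and $I_a\times J_a$. Indeed, each count is binomial with mean $mq^2\le1$, so it reaches an integer $h$ with probability at most $1/h!$.
- **(c)** All entries of $E,E'$ have absolute value at most $5\log m$. Together with (b), this makes all entries of $Y$ of size $O(\log^2m)$.
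- **(d)** At most $mK^2/(8\log m)$ triples $(a,i,j)$ have $(i,j)$ both in rectangle $a$ and in another rectangle. The expected number is at most $m^4q^4=K^4\le mK^2/\log^4m$, so Markov's inequality applies.
- **(e)** Both $q\sum_af_af_a^T$ and $q\sum_ag_ag_a^T$ have operator norm at most 1.

To see (e), condition on supports satisfying (a). The matrix with columns $f_a$ has independent signs and at most $2K$ nonzero entries in each row and column. By the bound for matrix Rademacher series [14], its norm exceeds $h$ with probability at most $2m\,e^{-h^2/(4K)}$. Take $h^2=8K\log m$ and use (3). The same argument applies to the $g_a$.

We first show that the optimum stays large until almost all plants are deleted.

**Lemma 5.** *With high probability, every $\mathcal F$ with $|\mathcal F|\le m-m/\log m$ satisfies*
$$\mathrm{opt}(Y_{\mathcal F})\ge\frac{BmK^3}{64\log m}.$$

*Proof.* Define $Bm\le k$ unit vectors $w_{a,l}=u_a\circ v_a\circ G_l/\sqrt{|R_a|}$. Fix $a$ and $(i,j)\in I_a\times J_a$. For $t\in R_a$, write
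$$P_{ti}=u_a(t)f_a(i)+\zeta_t,\qquad Q_{tj}=v_a(t)g_a(j)+\zeta'_t .$$
Then
$$\sqrt{|R_a|}\,\langle w_{a,l},y_{(i,j,l)}\rangle=\sum_{t\in R_a}\big(f_a(i)+u_a(t)\zeta_t\big)\big(g_a(j)+v_a(t)\zeta'_t\big).$$

Condition on supports satisfying (a) and (b), on the vectors $f$ and $g$ of all plants, on $u_a,v_a$, and on (c). The variables $\zeta_t,\zeta'_t$ are then mutually independent, symmetric, and of size $O(\log m)$. So the summands are independent, of size $O(\log^2m)$, and have the common mean $f_a(i)g_a(j)=\pm1$.

By Hoeffding's inequality, the sum has absolute value at least $|R_a|/2$, except with probability $e^{-\Omega(K/\log^4m)}$. A union bound gives
$$\langle w_{a,l},y_{(i,j,l)}\rangle^2\ge K/8\qquad\text{for all }a,\ l\text{ and }(i,j)\in I_a\times J_a .$$

By (a), the rectangles outside $\mathcal F$ have total size at least $mK^2/(4\log m)$. By (d), at least $mK^2/(8\log m)$ pairs lie in one of them and in no other rectangle. Each such pair gives $B$ columns that survive in $Y_{\mathcal F}$. Now apply (1). $\square$

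Next we show that every good basis reveals a plant. Call a $k\times Bm^2$ matrix $H$ *admissible* if its rows have disjoint supports and norm at most 1. Let $H_l$ be its $k\times m^2$ block with third index $l$, and put
$$\Pi=\frac1B\sum_{l=1}^BH_l^TH_l .$$
Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le k/B\le2m$. Let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero, and define $\chi_H(x)=x^T\Pi^\circ x$. We have
$$\|\Pi^\circ\|_{\rm op}\le1,\qquad\|\Pi^\circ\|_F^2\le2m. \tag{5}$$
We say that $H$ *exposes* plant $a$ if $\chi_H(z_a)\ge\theta:=\sqrt m\log m$.

**Lemma 6.** *With high probability, every admissible $H$ that exposes no plant satisfies $\|YH^T\|_F^2=O(Bm^2\log^7m)$.*

*Proof.* Condition on vectors $f_a,g_a$ satisfying (e). The rows of $Y$ are now independent and identically distributed.

Let $P_t,Q_t$ be row $t$ of $P,Q$, and let $\iota_a$ indicate whether $t\in R_a$. Given these indicators, $P_t$ and $Q_t$ are independent. Their second moment matrices are $4I+\sum_a\iota_af_af_a^T$ and $4I+\sum_a\iota_ag_ag_a^T$. Averaging over the indicators, $P_t\otimes Q_t$ has second moment matrix
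$$\Big(4I+q\sum_af_af_a^T\Big)\otimes\Big(4I+q\sum_ag_ag_a^T\Big)+(q-q^2)\sum_az_az_a^T\ \preceq\ 25I+q\sum_az_az_a^T .$$
For a row of $Y$, this matrix is tensored with the $B\times B$ identity.

Replace a row by zero if it violates the bound $O(\log^2m)$ in (c). This can only decrease second moments, and with high probability it changes no row. Apply Lemma 4, taking for $x$ each row $h_j$ of $H$ in turn. Disjointness of the supports gives $\sum_j\|h_j\|_1^2\le Bm^2$. Therefore
$$\|YH^T\|_F^2\le96m\Big(25k+qB\sum_az_a^T\Pi z_a\Big)+O(Bm^2\log^7m).$$

By (b), the diagonal of $\Pi$ contributes at most $2m\log m$ to $\sum_az_a^T\Pi z_a$. The rest is at most $m\theta$, because no plant is exposed. The claim follows from $mq=K$, $K\theta\le m$ and $k\le2Bm$. $\square$

### 4.3 Hiding a Clique among the Factors

*Proof of Theorem 3.* Let $\mu=\min(\kappa,\delta)\le1/2$. Suppose that an algorithm $\mathcal A$ has ratio $\alpha=p^{\mu/2-\varepsilon}$, where we may assume $\varepsilon<\mu/2$. We use it to detect a clique of size $\lceil N^{1/2-\varepsilon/4}\rceil$ in a graph on $N$ vertices.

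**Parameters.** Set
$$m=\lfloor N/\log N\rfloor,\qquad q=\lceil N^{1/2-\varepsilon/4}\rceil/N,\qquad K=qm,$$
$$p=\lceil m^{1/\mu}\rceil,\qquad k=\lceil p^\kappa\rceil,\qquad B=\lfloor p^\kappa/m\rfloor .$$
Then $K=m^{1/2-\varepsilon/4+o(1)}$, and (3) holds for large $N$. We also have $m\le p^\rho$ and $Bm^2\le p$. So an integer $m\times Bm^2$ matrix, padded with zero columns, lies in $\mathcal I(\kappa,\rho)$. For large $N$,
$$\alpha\le m^{1/2-\varepsilon}\le\frac{K^3}{m\log^9m}. \tag{6}$$

**Turning the clique into a plant.** Fix disjoint vertex sets $V_0,V_1,V_2$ of size $m$, and write $A$ for the $0/1$ adjacency matrix.

Drawing $3m$ balls from a two-color urn of $N$ balls, with or without replacement, gives laws at total variation distance $O(m/N)$ [15]. In the planted case we may therefore assume, at a cost of $o(1)$, that each of these $3m$ vertices lies in the clique independently with probability $q$. Call the resulting subsets of $V_0,V_1,V_2$ respectively $R_1,I_1,J_1$.

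Draw uniform sign vectors $\sigma,\sigma',\tau,\tau'\in\{\pm1\}^m$. For $t\in V_0$ and $i\in V_1$, put
$$P^0_{ti}=\sigma_t\tau_i\big(A_{ti}(1+\Gamma_{ti})-\Gamma'_{ti}\big),$$
using fresh geometric variables. Define $Q^0$ in the same way from $V_0,V_2$ and $\sigma',\tau'$.

If $A_{ti}$ is a fair coin, then $A_{ti}(1+\Gamma_{ti})$ is geometric. If $A_{ti}=1$, it is one plus a geometric variable. So in the planted case
$$P^0=E+u_1f_1^T,\qquad Q^0=E'+v_1g_1^T,$$
where $u_1,v_1,f_1,g_1$ are the restrictions of $\sigma,\sigma',\tau,\tau'$ to $R_1,R_1,I_1,J_1$. Since the noise is symmetric, $E$ and $E'$ are independent of this plant.

We draw $G$ and plants $2,\dots,m$ ourselves, add these plants to $P^0,Q^0$, and form $Y$. In the planted case, $Y$ has the law (4).

The edges between $V_1$ and $V_2$ have not been used. From them define $\xi\in\{\pm1\}^{m^2}$ by
$$\xi_{ij}=\tau_i\tau'_j(2A_{ij}-1).$$
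Without a clique, $\xi$ is uniform and independent of everything else. With a clique, $\xi=z_1+\xi'$. Here $\xi'$ vanishes on $I_1\times J_1$ and, given everything else, has independent uniform signs elsewhere.

```
Input: Y, the known plants 2..m, the vector xi
F <- empty set
repeat m times
    run the approximation algorithm m times on Y_F (padded)
    H <- the best valid output, or zero if there is none
    drop the padding from H; set H to zero on the deleted columns
    record H
    add to F every plant a >= 2 that H exposes
return "clique" iff chi_H(xi) >= theta/2 for some recorded H
```
Algorithm 2: Detecting a clique with an approximate *DS*-basis

The test runs in polynomial time. (We may abort if a geometric variable exceeds $m$, which has probability $o(1)$.) All recorded matrices are admissible and are computed without reading $\xi$.

**No clique.** For a matrix $M$ with zero diagonal and uniform signs $\xi$, the Hanson–Wright inequality [16] states that
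$$\Pr\big[|\xi^TM\xi|\ge h\big]\le2\exp\Big(-c\min\big(h^2/\|M\|_F^2,\ h/\|M\|_{\rm op}\big)\Big)$$
for an absolute constant $c>0$. By (5), each recorded $H$ passes the final test with probability $e^{-\Omega(\log^2m)}$. There are $m$ of them, so the error probability is $o(1)$.

**Planted clique.** Consider an ideal run, with the same random choices, in which plant 1 is also added to $\mathcal F$ when it is exposed. With high probability, the conclusions of Lemmas 5 and 6 hold, and in every round the best output has ratio $\alpha$.

Suppose that $|\mathcal F|\le m-m/\log m$ at the start of a round. By Lemma 5 and (6), the recorded matrix satisfies
$$\|YH^T\|_F^2=\|Y_{\mathcal F}H^T\|_F^2\ge\frac{Bm^2\log^8m}{64}.$$
By Lemma 6, it exposes some plant. That plant is not already in $\mathcal F$, since $H$ vanishes on the deleted columns and hence $\chi_H(z_a)=0$ for $a\in\mathcal F$. So $\mathcal F$ grows in every such round. After $m$ rounds, $|\mathcal F|\ge m-m/\log m$ with high probability.

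The plants are independent and identically distributed, and the ideal run treats them symmetrically. At its end, therefore,
$$\Pr[1\in\mathcal F]=\mathbb E|\mathcal F|/m=1-o(1).$$
The real and ideal runs record the same matrices up to and including the first one that exposes plant 1. So with high probability, Algorithm 2 records a matrix $H$ with $\chi_H(z_1)\ge\theta$.

Take the first such $H$, and condition on everything except $\xi'$. Then
$$\chi_H(\xi)=\chi_H(z_1)+2z_1^T\Pi^\circ\xi'+\chi_H(\xi').$$
By (5) and (a), the last two terms have mean zero and total variance at most $4\|z_1\|^2+2\|\Pi^\circ\|_F^2=O(m)$. Chebyshev's inequality gives $\chi_H(\xi)\ge\theta/2$ with probability $1-O(1/\log^2m)$.

Both error probabilities tend to zero, which contradicts the conjecture. $\square$

### 4.4 Estimating the Optimal Value

Algorithm 2 needs the basis itself, because the plants that we add make the optimum large whether or not there is a clique. A different construction, of larger rank, gives a gap in the value.

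**Theorem 4 (The optimal value is hard to estimate, under planted clique).** *Assume the planted clique conjecture, and let $k$ be part of the input. For every $\varepsilon>0$, no randomized polynomial-time algorithm returns a number in $[\mathrm{opt}/k^{1/2-\varepsilon},\ \mathrm{opt}]$ with probability at least $2/3$ on all instances.*

*Proof.* We may assume $\varepsilon<1/4$. Choose the clique size, $m$, $K$ and $V_0,V_1,V_2$ as in Sect. 4.3, and set $k=m$. Let $Y_0$ be the $m\times m^2$ matrix with entries $(2A_{ti}-1)(2A_{tj}-1)$, for $t\in V_0$ and $(i,j)\in V_1\times V_2$.Let $y\in\{\pm1\}^{m^2}$ consist of $m$ independent blocks, each a uniformly random column of $Y_0$ times a uniform sign. For $|U|\le m$, put $\phi(U)=\mathbb E\max_{u\in U}\langle u,y\rangle^2$.

Suppose there is a clique. With high probability, its parts $R_1,I_1,J_1$ have sizes in $[K/2,2K]$. Let $U$ contain, for each block, the normalized indicator of $R_1$ in that block. With probability $\Omega(K^2/m)$, some block of $y$ comes from $I_1\times J_1$, and then the maximum is $|R_1|$. Thus $\phi(U)=\Omega(K^3/m)$.

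Suppose there is no clique. The rows of $Y_0$ are independent, with identity second moment matrix. By Lemma 4, with high probability any $m$ columns of $Y_0$ have squared operator norm at most $\Lambda m$, where $\Lambda=O(\log^3m)$. So for every $w\in\mathbb R^m$, the $m$ largest squared inner products of $w$ with columns of $Y_0$ sum to at most $\Lambda m\|w\|^2$. Each of the others is at most $\Lambda\|w\|^2$.

For a unit vector $u$, apply this to each block of $u$, and split $\langle u,y\rangle$ into two parts accordingly. The first part has second moment at most $\Lambda/m$, because the signs cancel the cross terms. Given the chosen columns, the second part is a sum of random signs whose squared coefficients total at most $\Lambda$. We bound the maximum of the first parts by their sum of squares, and that of the second parts by Hoeffding's inequality. This gives $\phi(U)=O(\Lambda\log m)$ for all $U$.

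Finally, let $Y$ have $p=m^8$ independent copies of $y$ as its columns. The quantity $\langle u,y\rangle^2$ lies in $[0,m^2]$ and is $2m^2$-Lipschitz in $u$. The $m$-tuples of unit vectors have a $1/(10m^2)$-net of size $e^{O(m^3\log m)}$. At each net point, $|F(U)/p-\phi(U)|\le1/2$ except with probability $2e^{-m^4/2}$. So with high probability, $|F(U)/p-\phi(U)|\le1$ for all $U$.

Hence $\mathrm{opt}/p$ is at least $m^{1/2-3\varepsilon/4-o(1)}$ with a clique and is $O(\log^4m)$ without one. The median of $m$ independent estimates with ratio $k^{1/2-\varepsilon}$ would distinguish these cases with error $o(1)$. $\square$
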